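\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ksw}{K_{\mathrm{switch}}}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{\LARGE Nondegenerate Saddle Points Can Attract SZO-LP\\ Under Every Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Under a constraint qualification, the safe zeroth-order method SZO-LP of Guo et al.\ has an accumulation point that is the primal of a KKT pair. We show that this guarantee cannot be upgraded to local optimality, even by combining a random initial point, a small perturbation of the problem and arbitrarily short steps. We consider the method without termination and with an LP solver that returns vertices. We construct a quadratic objective on a half-ball in $\R^4$ such that, for every $C^2$-close problem and every tuning, a nondegenerate saddle point attracts an open set of initial points. Near the saddle this set has density at least $c/(L+M)$, where $L$ and $M$ are the Lipschitz and smoothness constants given to the method. Conversely, for valid constants the density is at most $C/\sqrt{L+M}$ at any nondegenerate saddle with a single active constraint whose gradient has a unique entry of largest modulus. Finally, on suitably chosen quadratic programs with suitable valid constants, the saddle attracts a fraction of the feasible set arbitrarily close to one.
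\end{abstract}

\section{Introduction}

When a physical system is tuned by experiments, the cost and the constraints are often available only through measurements, and no experiment may violate the constraints. Safe zeroth-order methods address this setting. They include SafeOPT \cite{sui}, LB-SGD \cite{usmanova} and SZO-QQ \cite{qq}. The SZO-LP method of Guo, Wang, Jiang, Kamgarpour and Ferrari-Trecate \cite{lp} is designed for problems with many constraints. In the tradition of feasible-direction methods \cite{zoutendijk}, it obtains each direction from a small Linear Program (LP). Its guarantee concerns first-order conditions, as does that of the recent derivative-free method \cite{larson}. A KKT point, however, need not be a local minimizer.

For many algorithms, random initialization closes this gap. Gradient descent and cyclic coordinate descent avoid strict saddle points from almost every initial point \cite{lee}. Similar theorems cover randomized coordinate descent \cite{chen}, varying step lengths \cite{musat} and finite-difference gradient descent \cite{flokas}. Proximal methods, which can handle constraints, converge only to local minimizers from almost every initial point on generic weakly convex semialgebraic problems \cite{davis}. One might therefore expect the same of SZO-LP, at least on generic problems and with short steps.

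The closest negative results each rely on a special feature. Projected gradient descent can converge to a saddle with positive probability \cite{nouiehed}, but in that example the active constraint has a zero multiplier. The example for gradient descent in \cite{schaeffer} uses a critical step length, and the one in \cite{lihu} concerns a stochastic method on a nonsmooth function. We show that SZO-LP is attracted to a saddle of a smooth problem with a positive multiplier and a nonsingular reduced Hessian, and we bound the size of the attracted set from both sides.

Our contributions, for SZO-LP without termination and with vertex solutions of its LPs, are the following:
\begin{itemize}
\item We construct an open set of problems in $\R^4$, each with a nondegenerate saddle that attracts an open set of initial points. The same set of problems works for every tuning. The basin has density at least $c/(L+M)$ at the saddle (Theorem~\ref{thm:lower}).
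\item We prove that, for valid constants, this density is at most $C/\sqrt{L+M}$. This holds in any dimension, at every nondegenerate saddle with one active constraint whose gradient has a unique entry of largest modulus (Theorem~\ref{thm:upper}). Thus conservative constants make the basin thin, but cannot remove it.
\item We give quadratic programs and valid constants for which all but an arbitrarily small fraction of the feasible set is attracted to the saddle, again robustly (Theorem~\ref{thm:most}).
\end{itemize}

\textit{Notations:} We write $e_j$ for the standard basis vectors, $\one$ for the all-ones vector, $v^{(j)}$ for the entries of $v$, and $v^2$ for its entrywise square. The Euclidean norm is $\|\cdot\|$, and $\mathcal B_\rho(x)$ is the closed ball of radius $\rho$ around $x$. The norm $\|f\|_{C^2}$ is the supremum over $\R^d$ of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$.

\section{Problem Formulation}

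As in \cite{lp}, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x:f_i(x)\le0,\ i=1,\dots,m\}.
\end{equation}
We take all $f_i$ to be $C^2$. Constants $L,M$ are \emph{valid} if they exceed the Lipschitz constants on $\Omega$ of all $f_i$ and of all $\nabla f_i$, respectively.

We now recall SZO-LP. For a strictly feasible $x$ and a \emph{level} $\epsilon>0$, let
\[
\nu(x,\epsilon)=\min\Big\{\frac{\min_{i\ge1}(-f_i(x))}{\sqrt d\,L},\ \frac{2\epsilon}{\sqrt d\,M}\Big\},\qquad
g_i=\sum_{j=1}^d\frac{f_i(x+\nu e_j)-f_i(x)}{\nu}\,e_j,
\]
and consider
\begin{equation}\label{eq:lp}
\min_{\|s\|_1\le1} g_0^\top s\quad\text{s.t.}\quad g_i^\top s+2\epsilon\le0\ \text{ for all $i\ge1$ with } f_i(x)\ge-2\epsilon .
\end{equation}
We say that \emph{the test at level $\epsilon$ passes} if \eqref{eq:lp} is feasible and has value at most $-2\epsilon$. At the point $x_k$, iteration $k$ does one of three things.
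\begin{enumerate}
\item If the test at level $2\epsilon_k$ passes, it doubles the level and does not move.
\item Otherwise, if the test at level $\epsilon_k$ passes, it keeps the level and moves along the solution of \eqref{eq:lp}. For $k\ge\Ksw$ the step length is $\gamma(\epsilon_k)$, where
\[
\gamma(\epsilon)=\frac{\epsilon}{4(L+M)} .
\]
\item Otherwise it halves the level and does not move.
\end{enumerate}
Another step length is used for $k<\Ksw$, but none of the trajectories studied here moves that early. A \emph{tuning} is a choice of $(\epsilon_0,\Ksw,L,M)$. The following assumption holds throughout.

\begin{assumption}
The method is run without termination ($\epsilon_{\min}=0$ in \cite{lp}), and the LP solver returns an optimal vertex of \eqref{eq:lp}. Ties between vertices may be broken arbitrarily.
\end{assumption}

With valid constants, the iterates are strictly feasible and $f_0(x_k)$ is non-increasing \cite[Lemma~2 and Theorem~2]{lp}. If also the initial sublevel set is bounded, an accumulation point at which the active gradients are linearly independent is the primal of a KKT pair \cite[Theorem~3]{lp}. We ask whether it can be of the following kind.

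\begin{definition}
Let $(x^*,\lambda)$ be a KKT pair with linearly independent active gradients and positive active multipliers. We call $x^*$ a \emph{nondegenerate saddle} if the Hessian of the Lagrangian, restricted to the tangent space of the active constraints, is nonsingular and has a negative eigenvalue. Its \emph{basin} is the set of strictly feasible $x_0$ for which $x_k\to x^*$.
\end{definition}

Such a point violates the second-order necessary conditions, so it is not a local minimizer.

\section{Construction: A Saddle That Attracts SZO-LP}\label{sec:construction}

We first study a planar system in which discrete steps reverse the drift along a direction of negative curvature. We then realize this system on a face of the LP \eqref{eq:lp}.

\subsection{A planar system with reversed drift}

Fix an integer $N\ge1000$. Let $K=(3N+41)/2$ and $\mu=2K/(N-1)\in(3,3.05)$. Consider the vertices of a trapezoid,
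\[
(\alpha_i,\beta_i)_{i=1}^4=(N,-1),\ (1,1),\ (1-N,1),\ (-4N-40,-1),
\]
and the scores $S_i(\xi,\zeta)=\alpha_i\xi-K\beta_i\zeta$. For $\zeta>0$, comparing consecutive scores shows that index $i$ has the smallest score exactly when
\begin{equation}\label{eq:rule}
\xi\le-\mu\zeta\ \ (i=1),\qquad -\mu\zeta\le\xi\le0\ \ (i=2),\qquad 0\le\xi\le\zeta\ \ (i=3),\qquad \xi\ge\zeta\ \ (i=4).
\end{equation}

\begin{lemma}\label{lem:drift}
There is an integer $n_0$ with the following property. Let $\zeta$ be fixed, $|\xi_0|\le3N^2$, and $\xi_{j+1}=\xi_j+\alpha_{i_j}$, where $i_j$ is any minimizer of $S_i(\xi_j,\zeta)$. Then $\sum_{j<n_0}\beta_{i_j}$ is at least $1$ if $\zeta\in[10,33]$, and at most $-1$ if $\zeta\in[41,N/6]$.
\end{lemma}

If $\zeta$ now moves slowly, by $\delta\beta_i$ per step, it is pushed into a bounded interval from both sides. This survives small errors.

\begin{lemma}\label{lem:planar}
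There are $\delta,\omega\in(0,1/4]$ and an integer $n_1$ with the following property. Let $|\xi_0|\le3N^2$ and $10\le\zeta_0\le N/6$. Suppose that each step of a finite or infinite sequence $(\xi_j,\zeta_j)$ has an index $i$ with
\[
S_i(\xi_j,\zeta_j)\le\min_lS_l(\xi_j,\zeta_j)+\omega,\qquad
|\xi_{j+1}-\xi_j-\alpha_i|\le\omega,\qquad |\zeta_{j+1}-\zeta_j-\delta\beta_i|\le\omega .
\]
Then $|\xi_j|\le\max\{|\xi_0|,5N\}$ and $\min\{\zeta_0-1,32\}\le\zeta_j\le\max\{\zeta_0+1,42\}$ for all $j$. For $j\ge n_1$ we have $|\xi_j|\le5N$ and $32\le\zeta_j\le42$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:planar}. Note that $S_i$ is the derivative of the indefinite form $\frac12(\xi^2-K\zeta^2/\delta)$ along $(\alpha_i,\delta\beta_i)$. The system always takes the steepest of its four steps and yet never escapes. The map in Lemma~\ref{lem:drift} is an interval translation map in the sense of \cite{bk}, and the effect resembles what physicists call negative mobility \cite{erh}.

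\subsection{The quadratic program}

Let $\theta=2N/(15N+120)$ and define
\begin{gather*}
p=\Big(1,\ \frac{N}{13N+120},\ -\frac12,\ -\frac12\Big)^{\!\top},\qquad
a=\Big(0,\ \frac{1-3N\theta/2}{1-\theta},\ \frac{3N}2,\ -6N-60\Big)^{\!\top},\\
b=\Big(0,\ \frac{1+3\theta/2}{1-\theta},\ -\frac32,\ -\frac32\Big)^{\!\top}.
\end{gather*}
The hyperplane $p^\top s=0$ cuts the simplex $\{s\ge0,\ \one^\top s=1\}$ in a quadrilateral with vertices
\[
s_1=\tfrac13e_1+\tfrac23e_3,\quad s_2=(1-\theta)e_2+\theta e_3,\quad s_3=(1-\theta)e_2+\theta e_4,\quad s_4=\tfrac13e_1+\tfrac23e_4 .
\]
Substitution gives $(a^\top s_i,b^\top s_i)=(\alpha_i,\beta_i)$. Evaluating $p,\one,a,b$ on $e_1,s_1,s_2,s_3$ shows that they form a basis.

Let $\chi=a^{(3)}+a^{(4)}=-9N/2-60$. The vector $a^2-\chi a-K\delta b^2$ has equal third and fourth entries, and all such vectors are spanned by $\one,p,p^2$. Hence there are scalars $r_0,r_1,r_2$ with
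\begin{equation}\label{eq:diag}
a^2-K\delta b^2+r_0p^2=\chi a+r_1\one+r_2p .
\end{equation}
Set $J=4n_1+100$ and fix $\sigma>0$ such that
\begin{equation}\label{eq:sigma}
\sigma(|r_0|+|r_1|)\le\tfrac1{100},\qquad 3N^2\sigma\big(\|a\|_\infty+K\|b\|_\infty\big)\le\tfrac1{40}.
\end{equation}
In the linear coordinates
\[
\bar u=-p^\top x,\qquad \bar\tau=((J+1)p-\one)^\top x,\qquad \bar\xi=a^\top x,\qquad \bar\zeta=\delta b^\top x,
\]
the objective and the main constraint are
\begin{equation}\label{eq:qp}
\bar f_0=\bar u+\frac1{2J}\Big[\bar\tau^2-(J+1)^2\bar u^2+\sigma\Big(\bar\xi^2-\frac K\delta\bar\zeta^2+r_0\bar u^2\Big)\Big],\qquad \bar f_1=-\bar u .
\end{equation}
The origin is a KKT point with multiplier $1$. On the tangent space $\bar u=0$, the Hessian has two positive eigenvalues and one negative eigenvalue. By \eqref{eq:diag}, the terms in $\bar u^2$ remove the finite-difference error in the unstable coordinate $\bar\zeta$.

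\subsection{Perturbed problems and their linear programs}\label{sec:perturbed}

Let $\|f_i-\bar f_i\|_{C^2}\le\eta$ for $i=0,1$, and let $L\ge1$, $M>0$. Constants in $O(\cdot)$ depend only on $N$, through the choices above. In particular, they do not depend on the tuning. The number $\eta>0$ is chosen last, small enough in terms of $N$.

On $\mathcal B_1(0)$ the vectors $\nabla f_1(x),\one,a,b$ form a basis. We define $u=-f_1$ and $C^1$ functions $\lambda,\tau,\xi,\zeta$ by
\begin{equation}\label{eq:coords}
\nabla f_0=-\lambda\nabla f_1+J^{-1}\big(-\tau\one+\sigma\xi a-\sigma K\zeta b\big).
\end{equation}
For \eqref{eq:qp}, the map $(u,\tau,\xi,\zeta)$ equals $(\bar u,\bar\tau,\bar\xi,\bar\zeta)$. In general it is within $O(\eta)$ of this linear isomorphism in the $C^1$ norm. It is therefore bi-Lipschitz, its image contains a fixed ball around $0$, and it has a unique zero $x^*=O(\eta)$. By \eqref{eq:coords}, $x^*$ is a KKT point with multiplier $\lambda^*=\lambda(x^*)=1+O(\eta)$. Its reduced Hessian is close to that of \eqref{eq:qp}, so $x^*$ is a nondegenerate saddle.

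Define the threshold
\[
\Theta(\epsilon)=2J(1+\lambda^*)\epsilon\in[3.9J\epsilon,\,4.1J\epsilon].
\]
Since $\gamma(\epsilon)\le\epsilon/4$, we have $\Theta(\epsilon)\ge15J\gamma(\epsilon)$. We write $\gamma,\Theta,\nu$ when the level is $\epsilon$. Until Remark~\ref{rem:start}, $f_1$ is the only constraint.

\begin{lemma}\label{lem:lp}
Let $\|x-x^*\|\le\eta/(L+M)$ and $u(x)>0$.
\begin{enumerate}
\item If $u>2\epsilon$, the test at level $\epsilon$ passes and the LP solution is $e_1$.
\end{enumerate}
Suppose instead that $u\le2\epsilon$ and that $|\xi|,|\zeta|\le2N^2\Gamma$ for some $\Gamma\ge\gamma$. Then $\nu\le8\gamma$, and:
\begin{enumerate}\setcounter{enumi}{1}
\item If $|\tau|<\Theta-5\Gamma$, the test fails.
\item If $\tau\ge10\Gamma$ and $\epsilon\le\eta$, the test passes exactly when a number $D(x,\epsilon)$ is nonnegative, where
\[
|D(x,\epsilon)-(\tau-\Theta-\nu/2)|\le\Gamma/10 .
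\]
The LP solution $s$ lies on an edge of the simplex and satisfies $g_1^\top s=-2\epsilon$. Moreover, $s=s_i+O(\eta)$ for an index $i$ such that, with $\hat\xi=\xi+\chi\nu/2$,
\[
S_i(\hat\xi,\zeta)\le\min_lS_l(\hat\xi,\zeta)+O(\eta)(|\xi|+|\zeta|+\gamma).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lp}. We call a move an \emph{approach step} if $u>2\epsilon$, and a \emph{sliding step} otherwise.

\section{Convergence properties near a saddle}

We first show that the sets
\[
E(\epsilon)=\big\{x\in\mathcal B_1(0):\ 0<u\le2\epsilon,\ \ \Theta+2J\gamma\le\tau\le2\Theta-2J\gamma,\ \ |\xi|\le N^2\gamma,\ \ 20\gamma\le\zeta\le N\gamma/10\big\}
\]
form a trap: from $E(\epsilon)$ the method reaches $E(\epsilon/2)$.

\begin{proposition}\label{prop:trap}
There is $c_0>0$, depending only on $N$, such that the following holds. Suppose that $x_k\in E(\epsilon)$ and $\epsilon_k=\epsilon\le c_0/(L+M)$ for some $k\ge\Ksw$. Then the iterates converge R-linearly to $x^*$. All later levels are at most $\epsilon$, and all later iterates satisfy
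\begin{equation}\label{eq:confine}
0<u\le u(x_k)+\gamma,\quad 0<\tau\le2\Theta,\quad |\xi|\le|\xi(x_k)|+200N\gamma,\quad 0<\zeta\le\zeta(x_k)+50\gamma .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:trap}. The main difficulty is that $\eta$ must not depend on the tuning. Halving the slack takes about $L+M$ approach steps, and their accumulated errors could push $\zeta$ out of the trap. In \eqref{eq:qp}, however, each approach step raises $\tau$. This triggers the doubling rule of SZO-LP and then a long series of sliding steps, which removes the error by Lemma~\ref{lem:planar}.

\begin{remark}\label{rem:start}
Let $x_0\in E(\epsilon)$, where $\epsilon=2^{-n}\epsilon_0\le c_0/(L+M)$ and $n\ge\Ksw$. By Lemma~\ref{lem:lp}(2), all tests at levels $\ge2\epsilon$ fail at $x_0$. So the first $n$ iterations are halvings, and Proposition~\ref{prop:trap} applies with $k=n$.

Further constraints do not change this trajectory if their slacks exceed $4\epsilon$ along it. Indeed, they do not affect $\nu$, they are absent from the LPs at levels $\le2\epsilon$, and at higher levels they cannot make a failed test pass.
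\end{remark}

To obtain a bounded feasible set, we add $\bar f_2(x)=(\|x\|^2-1)/2$. Then $\Omega$ is a half-ball. Since $\|p\|>1.2$, valid constants satisfy $L\ge1$ on all nearby problems.

\begin{theorem}\label{thm:lower}
Let $N=1000$. There are $\eta,c>0$ such that every problem with $\|f_i-\bar f_i\|_{C^2}\le\eta$, $i=0,1,2$, has a nondegenerate saddle $x^*$ with the following property. For every tuning with $L\ge1$ and $M>0$, SZO-LP converges R-linearly to $x^*$ from all points of an open set $U$, and
\[
\liminf_{\rho\to0}\frac{\vol(U\cap\mathcal B_\rho(x^*))}{\vol\mathcal B_\rho(x^*)}\ge\frac{c}{L+M}.
\]
\end{theorem}

\noindent\textbf{Proof.} Fix the tuning and let $\epsilon=2^{-n}\epsilon_0$ with $n$ large. The slack of $f_2$ near $x^*$ is about $1/2$, so we may ignore this constraint as in Remark~\ref{rem:start}. Consider the open set
\[
E'=\{\epsilon/2<u<\epsilon,\ \ 5J\epsilon<\tau<6J\epsilon,\ \ -100.5N\gamma<\xi<-100N\gamma,\ \ 30\gamma<\zeta<90\gamma\}.
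\]
Changing each coordinate of a point of $E'$ by at most $\gamma$ gives a point of $E(\epsilon)$. Let $s^*=s_1+O(\eta)$ be the point of the segment $[e_1,e_3]$ with $\nabla f_1(x^*)^\top s^*=0$. We claim that the basin contains $y-j\gamma s^*$ for all $y\in E'$ and all integers $0\le j\le\epsilon/\gamma$.

Consider a point $y-l\gamma s^*+O(\epsilon^2)$ with $0\le l\le j$. Since $\epsilon^2/\gamma\to0$ as $n\to\infty$, it satisfies $0<u\le2\epsilon$, $4.9J\epsilon<\tau<7J\epsilon$ and
\[
-2N^2\epsilon\le\xi\le-(99N+l(N-1))\gamma,\qquad |\zeta|\le(91+l)\gamma .
\]
Apply Lemma~\ref{lem:lp} with $\Gamma$ equal to the level. The tests at levels $\ge2\epsilon$ fail, and the test at level $\epsilon$ passes. Also $\hat\xi\le\xi\le-(N-1)|\zeta|$, so $S_1$ is below the other scores by at least $|\hat\xi|$. The LP solution is thus the point of $[e_1,e_3]$ with $g_1^\top s=-2\epsilon$, which is $s^*+O(\epsilon)$. By induction, the method makes $n$ halvings and $j$ sliding steps, and arrives at $y+O(\epsilon^2)\in E(\epsilon)$. Proposition~\ref{prop:trap} proves the claim.

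The translates $E'-j\gamma s^*$ are disjoint, because a translation by $\gamma s^*$ increases $\xi$ by more than the $\xi$-width of $E'$. There are at least $\epsilon/\gamma$ of them, and each has volume at least $c'\epsilon^2\gamma^2$ for a constant $c'>0$. Their union has volume at least $c'\epsilon^4/(4(L+M))$ and lies within $O(\epsilon)$ of $x^*$. Let $U$ be the union of these sets over all large $n$. \hfill$\blacksquare$

\medskip
The bound in Theorem~\ref{thm:lower} tends to zero as the constants become more conservative. The next result shows that this is unavoidable, on these problems and on many others.

\begin{theorem}\label{thm:upper}
Let $x^*$ be a nondegenerate saddle of a $C^2$ problem \eqref{eq:problem} in any dimension. Suppose that only $f_1$ is active at $x^*$ and that $\nabla f_1(x^*)$ has a unique entry of largest modulus. There is $C$, depending only on the problem and $x^*$, such that for every tuning with valid constants the basin $W$ of $x^*$ satisfies
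\[
\limsup_{\rho\to0}\frac{\vol\overline{W\cap\mathcal B_\rho(x^*)}}{\vol\mathcal B_\rho(x^*)}\le\frac{C}{\sqrt{L+M}} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, interleaves the steps of two trajectories so that the Hessian form of their difference almost decreases. It adapts the monotonicity argument for sweeping processes \cite{moreau} to an indefinite form, and uses a standard length estimate of \L ojasiewicz type \cite{ama}.

\begin{remark}
Theorem~\ref{thm:lower} excludes any statement of the form ``for a dense set of problems and sufficiently short steps, SZO-LP avoids saddles from almost every initial point''. In particular, a small random linear perturbation of the objective, which suffices for the proximal methods in \cite{davis}, does not suffice here.
\end{remark}

\section{An example with a large basin}

With valid constants, the basin of a nondegenerate saddle never has full measure in $\Omega$. It misses the strictly feasible points with $f_0<f_0(x^*)$, which form a nonempty open set. We show that no uniform bound below full measure holds.

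\begin{theorem}\label{thm:most}
For all $\vartheta\in(0,1)$, $\epsilon_0>0$ and $\Ksw$, there are a quadratic program over a parallelotope in $\R^4$ and constants $L,M$ with the following property. For every sufficiently $C^2$-close problem, the constants are valid, and the basin of a nondegenerate saddle contains a set of volume at least $(1-\vartheta)\vol\Omega$.
\end{theorem}

\noindent\textbf{Proof.} Let $R$ be a large power of two and $N=L=M=R^3$. Take $\bar\epsilon=2^{-n}\epsilon_0\le c_0/(L+M)$ with $n\ge\Ksw$ large, and put $\bar\gamma=\gamma(\bar\epsilon)=\bar\epsilon/(8R^3)$. We minimize $\bar f_0$ over
\[
0\le\bar u\le\frac{\bar\epsilon}R,\qquad -\frac{J\bar\epsilon}R\le\bar\tau\le\Big(8+\frac1R\Big)J\bar\epsilon,\qquad |\bar\xi|\le\frac{N^2\bar\gamma}R,\qquad -R\bar\gamma\le\bar\zeta\le\frac{N\bar\gamma}{10R}.
\]
The constraint $\bar u\ge0$ is $\bar f_1\le0$. The other seven are written as affine functions with gradients of norm $L/2$. For large $n$ this set lies in $\mathcal B_{1/2}(0)$. Expanding \eqref{eq:qp} gives $\|\nabla^2\bar f_0\|\le6$, so $L,M$ are valid.

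Let $G$ be the compact set of feasible points such that:
\begin{itemize}
\item each coordinate is at least a fraction $1/R$ of its range away from both ends;
\item $\bar\zeta\ge21\bar\gamma$;
\item $4J\epsilon+3J\gamma(\epsilon)\le\bar\tau\le8J\epsilon-3J\gamma(\epsilon)$ for some $\epsilon\in\{\bar\epsilon,\bar\epsilon/2,\dots,\bar\epsilon/R\}$.
\end{itemize}
The relative volume of $G$ tends to $1$ as $R\to\infty$. Each point of $G$ is interior to the corresponding $E(\epsilon)$.

The gradients of $\bar u,\bar\tau,\bar\xi,\bar\zeta$ have norms at most $2$, $2J$, $7N$ and $1$. By \eqref{eq:confine}, a trajectory from $G$ therefore stays at distance at least $R\bar\gamma/20$ from the seven new facets when $R$ is large. Their slacks are then at least $LR\bar\gamma/40=R\bar\epsilon/320>5\bar\epsilon$. Hence Remark~\ref{rem:start} applies, and $G$ lies in the basin.

As the size of a perturbation tends to zero, $(u,\tau,\xi,\zeta)$ converges uniformly to $(\bar u,\bar\tau,\bar\xi,\bar\zeta)$, the multiplier $\lambda^*$ tends to $1$, and $\vol\Omega$ converges. The inequalities used above hold with a margin on the compact set $G$, so they persist. \hfill$\blacksquare$

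\medskip
Unlike the half-ball of Theorem~\ref{thm:lower}, this parallelotope is small and is adapted to the tuning.

\section{Conclusion}

The first-order guarantee of SZO-LP cannot be strengthened to almost-sure avoidance of saddles, for any tuning, even on a dense set of problems. On an open set of problems, the basin of a nondegenerate saddle has density between $c/(L+M)$ and $C/\sqrt{L+M}$ for all valid constants. We have not closed the gap between these exponents. Our saddles have very weak negative curvature, and we make no claim about how often they occur in applications. It remains open whether Theorem~\ref{thm:lower} has an analogue with three variables, and whether Theorem~\ref{thm:upper} extends to several active constraints.

\section*{Appendix}
\appendix

\section{Proofs of Lemmas \ref{lem:drift} and \ref{lem:planar}}\label{app:planar}

\textit{Proof of Lemma~\ref{lem:drift}.} In both ranges, $40<(1+\mu)\zeta<N-1$. Let $I=(-\mu\zeta,N-\mu\zeta]$. By \eqref{eq:rule}, the sequence enters $I$ within a number of steps bounded in terms of $N$. From $\xi\in I$, it returns to $I$ by one of three excursions:
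\begin{center}
\begin{tabular}{ccccc}
\toprule
type & possible when & indices & end point & sum of the $\beta_i$\\
\midrule
A & $\xi\le0$ & $2$ & $\xi+1$ & $+1$\\
B & $0\le\xi\le\zeta$ & $3,1$ & $\xi+1$ & $0$\\
C & $\xi\ge\zeta$ & $4,1,1,1,1$ & $\xi-40$ & $-5$\\
\bottomrule
\end{tabular}
\end{center}
The indices $1$ are forced, since $\xi+1-N<-\mu\zeta$ in type B and $\xi-40-N<-\mu\zeta$ in type C. The end points lie in $I$, since $\zeta+1<N-\mu\zeta$ and $\zeta-40>-\mu\zeta$.

After at most $N$ excursions, all returns satisfy $\xi\le\zeta+1$. Type C occurs at least once in any $N+1$ consecutive excursions. So, after a bounded transient, the sequence splits into laps of bounded length. Each lap consists of one type C excursion, which ends in $[\zeta-40,\zeta-39]$, followed by excursions of types A and B.

If $\zeta\ge41$, type A does not occur in a lap, and the lap contributes $-5$. If $\zeta\le33$, type A occurs at least six times, and the lap contributes at least $1$. Any sufficiently large $n_0$ therefore works. \hfill$\blacksquare$

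\medskip\noindent
\textit{Proof of Lemma~\ref{lem:planar}.} Call $n_0$ consecutive steps a block. If $\delta$ and $\omega$ are small enough, the conclusion of Lemma~\ref{lem:drift} holds for every block that starts with $|\xi|\le3N^2$ and with $\zeta$ in one of the two ranges. Otherwise, take counterexamples with $\delta,\omega\to0$. A subsequence has a fixed string of indices and convergent starting points, and its limit contradicts Lemma~\ref{lem:drift}, which allows all ties.

Fix such $\delta\le1/(4n_0)$ and $\omega=\delta/(2n_0)$. Within a block, $\zeta$ changes by at most $1/2$. Over a full block, it rises by at least $\delta/2$ if it starts in $[10,33]$, and falls by at least $\delta/2$ if it starts in $[41,N/6]$.

While $9\le\zeta_j\le N/6+1$, the index must be $1$ if $\xi_j\le-0.6N$ and $4$ if $\xi_j\ge0.6N$. Hence $|\xi_{j+1}|\le\max\{|\xi_j|-N/2,\,5N\}$. By induction, every block starts with $|\xi|\le3N^2$ and $\min\{\zeta_0,32.5\}\le\zeta\le\max\{\zeta_0,41.5\}$. After boundedly many blocks, all blocks start with $|\xi|\le5N$ and $\zeta\in[32.5,41.5]$. \hfill$\blacksquare$

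\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}

We have $\nu=\min\{u/(2L),\epsilon/M\}=O(\eta/(L+M))$. Thus $g_0=-p+O(\eta)$ and $g_1=p+O(\eta)$. If $u>2\epsilon$, the LP has only the norm constraint and $\epsilon=O(\eta)$. This gives item 1.

Let $u\le2\epsilon$. Then $\nu\le\epsilon/\max\{L,M\}\le8\gamma$, so $|\hat\xi-\xi|\le18.5N\gamma$. By \eqref{eq:diag}, the diagonal of $J\nabla^2\bar f_0$ is
\[
v=(1+\sigma r_1)\one+\sigma\chi a+(\sigma r_2-2J-2)p .
\]
Taylor's formula gives $g_0=\nabla f_0+\nu v/(2J)+O(\eta\nu)$ and $g_1=\nabla f_1+O(\eta\nu)$. Together with \eqref{eq:coords}, this yields $Jg_0=-J\hat\lambda g_1-\hat\tau\one+q$, where
\[
\hat\lambda=\lambda^*+O\Big(\frac{\eta}{L+M}\Big),\qquad \hat\tau=\tau-(1+\sigma r_1)\frac\nu2,\qquad q=\sigma(\hat\xi a-K\zeta b)+O(\eta\nu).
\]
By \eqref{eq:sigma}, $\|q\|_\infty\le\Gamma/40$ and $|\hat\tau-\tau+\nu/2|\le\gamma/25$. Also $2J(1+\hat\lambda)\epsilon=\Theta+O(\eta\gamma)$.

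For a feasible $s$, let $t_1=-g_1^\top s-2\epsilon\ge0$ and $t_2=1-\one^\top s\in[0,2]$. Then
\begin{equation}\label{eq:value}
J(g_0^\top s+2\epsilon)=2J(1+\hat\lambda)\epsilon-\hat\tau+J\hat\lambda t_1+\hat\tau t_2+q^\top s .
\end{equation}
The right side is at least $\Theta-|\tau|-5\Gamma$, which gives item 2.

For item 3, let $F$ be the face $t_1=t_2=0$. It is the section of the simplex by $g_1^\top s=-2\epsilon$, a quadrilateral with vertices $s_i+O(\eta)$. We claim that every feasible $s$ is within $\ell_1$-distance $17(t_1+t_2)$ of $F$. Delete the negative entries of $s$ and add the missing mass to the first entry. This gives a point $s'$ of the simplex with $\|s'-s\|_1\le t_2$ and $|g_1^\top s'+2\epsilon|\le t_1+2t_2$. The function $g_1^\top s+2\epsilon$ is at least $1/4$ at $e_1$ and at most $-1/4$ at $e_3$. Moving from $s'$ toward one of these points therefore reaches $F$ within distance $8(t_1+2t_2)$, proving the claim.

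Since $17\|q\|_\infty<\min\{\hat\tau,J\hat\lambda\}$, it follows from \eqref{eq:value} that all minimizers lie in $F$. The solver thus returns a vertex of $F$ that minimizes $q^\top s$. As $q^\top s_i=\sigma S_i(\hat\xi,\zeta)+O(\eta\gamma)$, the statement about the scores follows. Finally, take $D=\hat\tau-2J(1+\hat\lambda)\epsilon-\min_Fq^\top s$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:trap}}\label{app:trap}

\textit{Single steps.} The coordinates are $C^1$-close to their linear versions. By Lemma~\ref{lem:lp}(1), an approach step at level $\epsilon$ therefore has increments
\[
\Delta u\in[-1.1\gamma,-0.9\gamma],\qquad \Delta\tau\in[(J-1)\gamma,(J+1)\gamma],\qquad |\Delta\xi|,|\Delta\zeta|\le\gamma .
\]
A sliding step covered by Lemma~\ref{lem:lp}(3) has $\Delta u=2\epsilon\gamma+O(\eta\gamma^2)\in[\epsilon\gamma,3\epsilon\gamma]$ and
\[
\Delta\tau\in[-1.1\gamma,-0.9\gamma],\qquad \Delta\xi=(\alpha_i+O(\eta))\gamma,\qquad \Delta\zeta=(\delta\beta_i+O(\eta))\gamma .
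\]
Both kinds of step keep $u>0$. When Lemma~\ref{lem:lp}(3) applies with $\Gamma=\gamma$, the test passes if $\tau\ge\Theta+5\gamma$, and every sliding step ends with $\tau\ge\Theta-2\gamma$.

\medskip\noindent
\textit{Runs.} A \emph{run} is a series of consecutive sliding steps at one level. In a run, $\nu$ changes by $O(\epsilon\gamma)=O(\eta\gamma)$ per step. So Lemma~\ref{lem:planar} applies to $(\hat\xi/\gamma,\zeta/\gamma)$ if the run starts with $|\xi_0|\le1.5N^2\gamma$ and $10\gamma\le\zeta_0\le N\gamma/6$. Using $|\hat\xi-\xi|\le19N\gamma$, we obtain throughout the run
\begin{equation}\label{eq:run}
|\xi|\le|\xi_0|+38N\gamma,\qquad \min\{\zeta_0-\gamma,32\gamma\}\le\zeta\le\max\{\zeta_0+\gamma,42\gamma\}.
\end{equation}
Inductively, these bounds keep Lemma~\ref{lem:lp} applicable with $\Gamma=\gamma$. After $n_1$ or more steps, the point is \emph{settled}, meaning that $|\xi|\le24N\gamma$ and $32\gamma\le\zeta\le42\gamma$. A run that starts with $\tau\ge\Theta+(J/2-3)\gamma$ and ends with a failed test has at least $J/4\ge n_1$ steps.

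\medskip\noindent
\textit{Stages.} We follow the method from $E(\epsilon)$ at level $\epsilon$ until it reaches $E(\epsilon/2)$ at level $\epsilon/2$, and call this a stage. From now on, $\gamma$ and $\Theta$ refer to the initial level $\epsilon$. The three phases below show, by induction on the steps, that
\[
0<u\le3\epsilon,\qquad 10\gamma\le\tau<2\Theta-10\gamma,\qquad |\xi|,|\zeta|\le2N^2\gamma
\]
throughout the stage. For small $c_0$, these bounds have three consequences.
\begin{itemize}
\item $\|x-x^*\|=O(\epsilon)$, so Lemma~\ref{lem:lp} applies.
\item The test at level $2\epsilon$ fails, by Lemma~\ref{lem:lp}(2).
\item Every move increases $\one^\top x$ by its step length, so the step lengths sum to $O(\epsilon)$. Hence there are $O(L+M)$ moves, and all sliding steps together raise $u$ by $O(\epsilon^2)\le\gamma/100$.
\end{itemize}
A \emph{rest point} is a settled point with $u\le2\epsilon$ and $\Theta-2\gamma\le\tau\le\Theta+5\gamma$ at which the test at level $\epsilon$ fails.

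\medskip\noindent
\textit{Phase 1: reaching a rest point.} The method slides at level $\epsilon$ until the test fails or $u$ exceeds $2\epsilon$. In the second case it makes one approach step. Then $u\le2\epsilon-\gamma/2$, so this case cannot recur, and
\[
\Theta+(J-3)\gamma\le\tau\le2\Theta-(J-1)\gamma .
\]
Sliding then resumes. In either case the last run has at least $n_1$ steps, so it ends at a rest point. In this phase, \eqref{eq:run} gives $|\xi|\le|\xi(x_k)|+77N\gamma$ and $17\gamma\le\zeta\le\max\{\zeta(x_k),42\gamma\}+3\gamma$.

\medskip\noindent
\textit{Phase 2: halving the slack.} At a rest point the level is halved. If $u>\epsilon$, the method makes an approach step of length $\gamma/2$. Afterwards $u\le2\epsilon-\gamma/3$ and
\[
\Theta+(J/2-3)\gamma\le\tau\le\Theta+(J/2+6)\gamma .
\]
The test at level $\epsilon$ now passes, so the level is doubled. A run of at least $n_1$ steps then leads to a new rest point. Meanwhile $|\xi|\le63N\gamma$ and $30\gamma\le\zeta\le44\gamma$. Since the number of moves is bounded, this cycle ends at a rest point $y$ with $u(y)\le\epsilon$.

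\medskip\noindent
\textit{Phase 3: passing to the next level.} We end the stage as soon as the level is $\epsilon/2$, $u\le\epsilon$ and $\tau\le\Theta-J\gamma$. Up to and including that moment,
\[
\tau\ge\Theta-(J+1)\gamma\ge\Theta/2+J\gamma ,
\]
so the test at level $\epsilon/2$ passes.

From $y$ the method slides at level $\epsilon/2$. The level is not doubled during this run. Indeed, after one or more steps $\tau$ has fallen by at least $0.45\gamma$, while $u$, and hence $\nu(\cdot,\epsilon)$, has not decreased. Therefore
\[
D(x,\epsilon)\le D(y,\epsilon)+0.2\gamma-0.45\gamma<0 .
\]
So the run ends the stage, unless $u$ first exceeds $\epsilon$.

In that case an approach step gives $u\le\epsilon-\gamma/3$ and $\tau\le\Theta+(J/2+6)\gamma$, and $u\le\epsilon$ holds for the rest of the stage. If the test at level $\epsilon$ now passes, the method doubles the level, slides until that test fails, and halves the level again. Either way, it is at level $\epsilon/2$ at a point where the test at level $\epsilon$ fails. The argument for $y$ applies to this point, and now the run is not interrupted.

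Phase 3 starts from a settled point. It contains at most two runs at level $\epsilon/2$, one run at level $\epsilon$ and one approach step. Applying \eqref{eq:run} at the respective levels gives $|\xi|\le101N\gamma$ and $14\gamma\le\zeta\le45\gamma$ throughout. In particular, each run meets the hypotheses of \eqref{eq:run}, and the final point lies in $E(\epsilon/2)$.

\medskip
A stage never has two consecutive iterations without a move, so it has $O(L+M)$ iterations. Repeating the argument gives R-linear convergence to $x^*$. The bounds found in the three phases give \eqref{eq:confine}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $x^*=0$, with multiplier $\lambda^*>0$, and let $h=1/(L+M)$. In this appendix, constants depend only on the problem and the saddle. We may assume that $h$ is small, since otherwise the claim holds with a large $C$.

Put $u=-f_1$, $p=\nabla f_1(0)$, $\ell=f_0+\lambda^*f_1-f_0(0)$, $H=\nabla^2\ell(0)$ and $\kappa=2(1+\lambda^*)$. Let $e$ be the unique vector $\pm e_j$ with $p^\top e=\|p\|_\infty$. Define
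\[
P=\{s:p^\top s=0,\ \|s\|_1\le1\},\qquad \psi(x)=\max_{s\in P}\,(-x^\top Hs).
\]
Because the reduced Hessian is nonsingular, $|p^\top x|+\psi(x)$ is a norm. Choose a small $\rho_0\le h$ such that $\nabla\ell(x)=Hx+O(h\|x\|)$ on $\mathcal B_{\rho_0}(0)$. The other constraints have slacks bounded away from zero on this ball.

\medskip\noindent
\textit{Step 1: the tests.} Let $x\in\mathcal B_{\rho_0}(0)$ be strictly feasible. Since $L\ge\|p\|$, we have $\nu=O(\|x\|)$, and hence $g_0+\lambda^*g_1=O(\|x\|)$. So there is $C_1$ such that all tests at levels $\epsilon\ge C_1\|x\|$ fail.

Now let $\epsilon\le2C_1\|x\|$. If $u>2\epsilon$, the test passes and the LP solution is $e$. If $u\le2\epsilon$, then $\nu\le4h\epsilon$, and each feasible $s$ satisfies
\[
g_0^\top s=2\lambda^*\epsilon+\lambda^*t+x^\top Hs+O(h\|x\|),\qquad t:=-g_1^\top s-2\epsilon\ge0 .
\]
Such an $s$ is within $O(t+\|x\|)$ of $P$, by projecting and rescaling. Conversely, each point of $P$ is within $O(\|x\|)$ of a feasible point with $t=0$, by shrinking it and adding a multiple of $e$. Hence the LP value is $2\lambda^*\epsilon-\psi(x)+O(h\|x\|)$. Moreover, an optimal $s$ has $t=O(h\|x\|)$ and
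\begin{equation}\label{eq:steep}
s=\tilde s+O(\|x\|)\quad\text{for some }\tilde s\in P\text{ with }\quad x^\top H\tilde s\le-\psi(x)+O(h\|x\|).
\end{equation}

When the method moves at level $\epsilon$, the test at level $\epsilon$ passes and the test at level $2\epsilon$ fails. This gives $\epsilon<C_1\|x\|$, $u\le4\epsilon$ and $\psi(x)\le2\kappa\epsilon+O(h\|x\|)$. Thus $\epsilon$ and $\|x\|$ are comparable, and
\begin{equation}\label{eq:thresholds}
\psi(x)\le2\kappa\epsilon+O(h\epsilon)\ \text{ at every move},\qquad \psi(x)\ge\kappa\epsilon-O(h\epsilon)\ \text{ at every sliding step}.
\end{equation}

\medskip\noindent
\textit{Step 2: the length of a trajectory.} Let $x_0\in W\cap\mathcal B_\rho(0)$, with $\rho$ small in terms of the tuning. By Step 1, the first $\Ksw$ iterations are halvings. In $\mathcal B_{\rho_0}(0)$, each move lowers $f_0$ by at least $\gamma\epsilon$. Leaving this ball would thus lower $f_0$ by at least a constant times $\rho_0^2$, whereas $f_0(x_0)-f_0(0)=O(\rho)$. Since $f_0(x_k)$ is non-increasing and tends to $f_0(0)$, the trajectory stays in the ball.

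A sliding step raises $u$ by $2\gamma\epsilon(1+O(h))$. By \eqref{eq:steep} and \eqref{eq:thresholds}, it lowers $\ell$ by at least $\kappa\gamma\epsilon/2$. An approach step raises $\ell$ by at most $O(\gamma\epsilon)$, and lowers $u^2$ by at least a constant times $\gamma\epsilon$. So, for a suitable $C_2$, every move lowers $V=\ell+C_2u^2$ by at least a constant times $\gamma\|x\|$.

Along the trajectory, $V$ decreases to $0$ and $V=O(\|x\|^2)$. Hence each move lowers $\sqrt V$ by at least a constant times $\gamma$. The step lengths therefore sum to $O(\rho)$. In particular, all iterates are $O(\rho)$ and every step length is $O(h\rho)$.

\medskip\noindent
\textit{Step 3: interleaving two trajectories.} Take $x_0,x_0'\in W\cap\mathcal B_\rho(0)$ with $|p^\top(x_0-x_0')|\le h\rho$. Discard the iterations without a move, and advance one trajectory at a time by the following rule.
\begin{enumerate}
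\item[(i)] If a trajectory with the largest $u$ is about to make an approach step, advance it.
\item[(ii)] Otherwise, among the trajectories about to make a sliding step, advance one with the largest $\psi$.
\end{enumerate}
Sliding steps increase $u$, and $u\to0$, so each trajectory contains infinitely many approach steps. By (i), these are taken only when its slack is the larger one. Hence neither trajectory is left waiting forever, and the current points $x,x'$ both tend to $0$.

After an approach step, $|u(x)-u(x')|$ is at most the larger of its previous value and $O(h\rho)$. All sliding steps together change it by $O(\rho^2)$. So $p^\top(x-x')=O(h\rho)$ at all times. Let $w$ be the projection of $x-x'$ onto $p^\perp$ along $e$. Then $w=x-x'+O(h\rho)$, and approach steps leave $w$ unchanged.

Suppose that $x$ is advanced by a sliding step at level $\epsilon$. We claim that $\psi(x)\ge\psi(x')-O(h\rho)$. If $x'$ is also about to slide, this is rule (ii). Otherwise $x'$ is about to make an approach step at a level $\epsilon'$, and $2\epsilon'<u(x')<u(x)\le2\epsilon$. Both levels lie in $2^{\mathbb Z}\epsilon_0$, so $\epsilon\ge2\epsilon'$, and \eqref{eq:thresholds} gives the claim.

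By \eqref{eq:steep}, this step changes $w^\top Hw$ by
\[
2\gamma\,(x-x')^\top H\tilde s+O(\gamma h\rho)\le2\gamma\big(\psi(x')-\psi(x)\big)+O(\gamma h\rho)\le O(\gamma h\rho).
\]
The same bound holds when $x'$ is advanced. Summing over all steps and using $w\to0$, we find that the initial value $w_0$ satisfies
\begin{equation}\label{eq:cone}
w_0^\top Hw_0\ge-O(h\rho^2).
\end{equation}

\medskip\noindent
\textit{Step 4: the volume.} Let $v\in p^\perp$ be a unit vector with $v^\top Hv<0$. Suppose that two points of $\overline{W\cap\mathcal B_\rho(0)}$ differ by $zv$. Applying \eqref{eq:cone} to approximating pairs gives $z^2=O(h\rho^2)$. So every line parallel to $v$ meets this compact set in length $O(\sqrt h\,\rho)$. By Fubini's theorem, its volume is $O(\sqrt h\,\rho^d)$. \hfill$\blacksquare$

\end{document}
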